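# Exploration in Model-based Reinforcement Learning with Deflated Random Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Li (2023) asked whether a randomized model ensemble guarantees optimism, and hence optimal worst-case regret. We answer this question for the kernelized nonlinear regulator (KNR). For conventional ensembles the answer is no. It becomes yes once the variance of the model perturbation is *subtracted* from the process noise of the sampled model. Our algorithm draws one model per episode, calls a planner once, and never reads or changes the reward. Its regret over $K$ episodes is $\tilde O(H^{3/2}d_{\mathcal S}\gamma\sqrt K)$ plus a burn-in term, where $H$ is the horizon, $d_{\mathcal S}$ the state dimension and $\gamma$ the information gain. The leading term is within a factor $\tilde O(d_{\mathcal S})$ of the bound for the optimistic planner LC3, and is optimal in $K$ and the feature dimension up to logarithms. The burn-in is exponential in the squared signal-to-noise ratio, which we show is unavoidable for reward-agnostic models on the given state space. The analysis replaces the probability of optimism by a mixture condition, and extends to exponential families. To our knowledge, this is the first $\sqrt K$ worst-case bound for reward-agnostic model randomization in the KNR with arbitrary bounded rewards.

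## 1 Introduction

Model-based reinforcement learning fits a simulator to data and plans in it. Worst-case guarantees for nonlinear systems come from steering the planner, either by searching for the most favorable plausible model (Kakade et al., 2020; Curi et al., 2020) or by adding an exploration term to the reward (Sukhija et al., 2025). Popular methods do something simpler: they give the planner a randomized simulator and leave the reward alone (Chua et al., 2018). Wang and Li (2023) asked whether this practice can be justified, and approached the problem by randomizing the reward instead. We return to the question about models.

*Can a random model, built without looking at the reward, make an ordinary planner explore at the optimal worst-case rate?*

The obstacle is that a perturbed model counts randomness twice. If we perturb the predicted mean with variance $v$ and keep the process noise $\sigma^2$, the average simulated transition has variance $\sigma^2+v$. A task that rewards precision then looks worst exactly where the model is most uncertain, and the planner stays away.

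We therefore simulate with noise $\sigma^2-v$. If the perturbation were centered at the true dynamics, the sampled model would be the true system with part of its future noise revealed, and this can only help a planner. The perturbation is in fact centered at an estimate. We make it large enough that the two centerings are hard to distinguish.

**Contribution.**

- We propose deflated Thompson sampling, and prove worst-case and gap-dependent regret bounds for the KNR (Theorem 4.2). They allow infinite-dimensional features and adversarially changing rewards.
- We show that without deflation, every reward-agnostic Gaussian ensemble of $m$ members can have regret of order $K(mK)^{-2/d_{\mathcal S}}$. We also show that an exponential burn-in is necessary (Theorem 4.3).
- We give a mixture condition under which random models explore in general MDPs (Theorem 5.3), with a one-step converse. We verify it for analytic families by adding imaginary noise to the parameter.

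**Related Work.** For nonlinear dynamics, the guarantees for posterior sampling are Bayesian (Osband and Van Roy, 2014; Flynn et al., 2026). Worst-case guarantees for sampled models are known for linear-quadratic control (Abeille and Lazaric, 2018; Kargin et al., 2022) and for tabular algorithms that maximize over many samples (Agrawal and Jia, 2017). Zhang (2022) shows that Thompson sampling can fail for nonlinear classes, and our lower bounds are needle-in-a-haystack arguments in the same spirit. His remedy, extended to MDPs by Agarwal and Zhang (2022), tilts the posterior by each model's optimal value, so it needs the reward and a planner inside the sampler.

In the KNR, LC3 has regret $\tilde O(H^{3/2}\sqrt{\gamma(\gamma+d_{\mathcal S}+H)K})$ using optimistic planning (Kakade et al., 2020). The bonus method of Sukhija et al. (2025) has regret of order $\gamma^{3/2}\sqrt K$. Wang and Li (2023) state the bound $\tilde O(H^{7/2}(d_{\mathcal S}+d_\phi)^{3/2}\sqrt K)$ for randomized rewards with $d_\phi$ features. Their optimism lemma is proved for each fixed trajectory and then integrated. That step has a gap, because the averaged perturbation scales with $\|\mathbb E\phi\|$ while the error scales with $\mathbb E\|\phi\|$. We use none of their results.

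Several ingredients are classical. A deflated Gaussian is the unbiased estimator of a normal density (Kolmogorov, 1950), and debiasing by imaginary noise is due to Stefanski (1989). That foresight raises the optimal value underlies information relaxations (Brown et al., 2010). Our change of measure is that of the Gaussian mechanism (Dwork and Roth, 2014). Clipped samples appear in Jin et al. (2021), and separate treatment of very uncertain pairs in Brafman and Tennenholtz (2002) and Zanette et al. (2020). We compare a sample with an independent copy, as in Russo (2019). Abeille et al. (2025) avoid the probability of optimism in linear bandits by a different, geometric argument.

## 2 Background

### 2.1 Reinforcement Learning

We consider an episodic MDP with horizon $H$, initial state $s_1$, transition kernel $P$ and rewards $r_h(x)\in[0,1]$, where $x=(s,a)$. A *model* is a sequence of kernels $Q=(Q_h)_{h\in[H]}$. We write $V^\pi(Q)$ for the expected total reward of $\pi$ in $Q$, and $V^*(Q)=\sup_{\pi\in\Pi}V^\pi(Q)$. Here $\Pi$ is any class of deterministic policies, such as all of them. If $\pi^k$ is executed in episode $k$, the regret is
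$$R(K)=\sum_{k=1}^K\Delta_k,\qquad \Delta_k=V^*(P)-V^{\pi^k}(P).$$
In the upper bounds, an adversary may choose the rewards anew in each episode, before the model for that episode is drawn. Values then refer to the current rewards. The lower bounds use fixed rewards.

### 2.2 The Online Nonlinear Control Problem

The KNR has states in $\mathbb R^{d_{\mathcal S}}$ and dynamics
$$s_{h+1}=W^*\phi(x_h)+\epsilon_h,\qquad \epsilon_h\sim N(0,\sigma^2I)\ \text{independently}.$$
The noise level $\sigma$ and the feature map $\phi$ are known. Features lie in $\mathbb R^{d_\phi}$, or in $\ell^2$ if $d_\phi=\infty$.

**Assumption 2.1 (Normalized Model).** We have $\|\phi(x)\|\le1/\sqrt H$ for all $x$, and $\|W^*\|_F\le B$ for a known $B>0$.

### 2.3 Model-based RL with Random Models

**Assumption 2.2 (Planning Oracle).** Given a model $Q$, the oracle $\mathrm{Plan}(Q)$ returns a maximizer of $V^\pi(Q)$ over $\Pi$, measurably in the randomness defining $Q$.

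Our KNR models are Gaussian with input-dependent mean and variance, as in Chua et al. (2018). They are not all of the form $N(W\phi,\sigma^2I)$, and Theorem 4.3 shows that they cannot be.

A procedure for drawing models is *reward-agnostic* if it uses only the known problem parameters, past pairs $(\phi(x_h),s_{h+1})$ and its own randomness. The rewards are seen by the planner alone.

## 3 Exploration with Deflated Random Models

We describe episode $k$.

**(i) Model Fitting.** With $\lambda=\sigma^2/B^2$, compute
$$\Lambda_k=\lambda I+\sum_{\tau<k}\sum_{h=1}^H\phi(x^\tau_h)\phi(x^\tau_h)^\top,\qquad W^k=\Big(\sum_{\tau<k}\sum_{h=1}^H s^\tau_{h+1}\phi(x^\tau_h)^\top\Big)\Lambda_k^{-1}.$$
Let $\gamma\ge1$ be a deterministic upper bound on $\log\det(\Lambda_{K+1}/\lambda)$. In finite dimension, $\gamma=d_\phi\log(e+KB^2/\sigma^2)$ suffices. Set
$$L=2\log(2d_{\mathcal S}HK),\qquad \beta=4\sigma^2d_{\mathcal S}(\gamma+L),\qquad \nu^2=HL\beta,\qquad \rho=\sqrt{d_{\mathcal S}}+\sqrt L+1.$$

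**(ii) Sampling.** Draw independent $d_{\mathcal S}\times d_\phi$ standard Gaussian matrices $G_h,G'_h$ for $h\in[H]$. If $d_\phi=\infty$, a product $G\psi$ denotes the corresponding series, which converges almost surely for each $\psi\in\ell^2$. We set it to zero where it diverges. Define
$$\xi_h(x)=\nu G_h\Lambda_k^{-1/2}\phi(x),\qquad v_k(x)=\nu^2\|\phi(x)\|^2_{\Lambda_k^{-1}},\qquad U_k=\{x:v_k(x)\ge\sigma^2/2\}.$$
The functions $W^k\phi+\xi_h$ form an ensemble with one member per time step, and $v_k$ is its variance. We discard unusually large perturbations pointwise, by setting $\bar\xi_h(x)=\xi_h(x)\mathbf 1\{\|\xi_h(x)\|\le\rho\sqrt{v_k(x)}\}$. The sampled model is
$$Q_h(\cdot\mid x)=N\big(W^k\phi(x)+\bar\xi_h(x),\ (\sigma^2-v_k(x))I\big),\qquad x\notin U_k. \tag{1}$$
On $U_k$ the variance $v_k$ may be too large to subtract. There we use a deflated prior sample, with $\eta^2=H\sigma^2/2$:
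$$Q_h(\cdot\mid x)=N\big(\eta G'_h\phi(x),\ (\sigma^2-\eta^2\|\phi(x)\|^2)I\big),\qquad x\in U_k. \tag{2}$$

**(iii) Planning.** Call the planner on $Q$, with the rewards unchanged.

> **Algorithm 1: Deflated Thompson Sampling.** For $k=1,\dots,K$:
> 1. Compute $W^k$ and $\Lambda_k$.
> 2. Draw $G_h,G_h'$ for $h\in[H]$, and form $Q$ by (1) and (2).
> 3. Execute $\pi^k=\mathrm{Plan}(Q)$ and record the trajectory.

In the *absorbing variant*, (2) is replaced by a jump to an extra absorbing state $\dagger$ with reward $1$ per step. This is the R-max rule, applied only on $U_k$.

## 4 Theoretical Analysis

### 4.1 Optimism in Mean

For probability measures, write $\mu_*\preceq_c\mu$ if $\mu_*(E)\le c\,\mu(E)+1/K$ for every event $E$. Let $\mu$ and $\mu'$ be the laws of $(G_h)_h$ and $(G'_h)_h$, and let
$$M=\exp\big(B^2/\sigma^2+\sqrt{2L}\,B/\sigma\big).$$

**Lemma 4.1 (Optimism in Mean).** On the event $\mathcal G_k=\{\|(W^k-W^*)\Lambda_k^{1/2}\|_F^2\le\beta\}$, there are laws $\mu_*\preceq_5\mu$ and $\mu'_*\preceq_M\mu'$ such that, for every reward function,
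$$\mathbb E_{\mu_*\otimes\mu'_*}V^*(Q)\ge V^*(P)-H/K.$$

*Proof.* See §A.1 and §A.2. ∎

The two laws recenter the samples at $W^*$ and appear only in the analysis. We never need to bound the probability that a sample is optimistic.

### 4.2 Regret Analysis

**Theorem 4.2.** Let $\Gamma=80HL\,d_{\mathcal S}(d_{\mathcal S}+L)\,\gamma(\gamma+L)=\tilde O(Hd_{\mathcal S}^2\gamma^2)$. Under Assumptions 2.1 and 2.2, Algorithm 1 satisfies
$$\mathbb E[R(K)]\le200H\sqrt{\Gamma K}+75MH\Gamma, \tag{3}$$
and, for every $\varepsilon>0$,
$$\mathbb E\sum_{k=1}^K\Delta_k\mathbf 1\{\Delta_k\ge\varepsilon\}\le10^4H^2\Gamma/\varepsilon+75MH\Gamma. \tag{4}$$
One may replace $M$ by $1$ if $B^2<\sigma^2/(8Ld_{\mathcal S}(\gamma+L))$, or for any $B$ in the absorbing variant. In both cases $\mathbb E[R(K)]=\tilde O(H^{3/2}d_{\mathcal S}\gamma\sqrt K)$.

*Proof.* See §A.4. ∎

For fixed problem parameters, $M=K^{o(1)}$. The second term of (3) is therefore of lower order whenever $\gamma\le K^{a}$ for some $a<1/2$. If every suboptimal policy in $\Pi$ has gap at least $\varepsilon$, then (4) bounds the whole regret. This bound is polylogarithmic in $K$ when $d_\phi<\infty$ and $M=1$.

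In finite dimension, the leading term of (3) is $\tilde O(H^{3/2}d_{\mathcal S}d_\phi\sqrt K)$. No algorithm improves on $d_\phi\sqrt K$. To see this, take $H=2$, $d_{\mathcal S}=1$, $B=\sigma$, $r_1=0$ and $r_2(s)=\mathbf 1\{s>0\}$. Let $\phi(s_1,a)=a/\sqrt2$ for $a$ in the unit ball, and $\phi=0$ elsewhere. This is a Gaussian linear bandit whose gaps are changed only by constant factors. Its minimax regret is $\Omega(d_\phi\sqrt K)$ for $K\ge d_\phi^2$ (Lattimore and Szepesvári, 2020, Theorem 24.2).

### 4.3 Necessity of Deflation and Burn-in

An *$m$-member algorithm* draws $m$ reward-agnostic models on $\mathbb R^{d_{\mathcal S}}$ in each episode. It executes a policy maximizing a score that lies between the smallest and largest of the policy's $m$ values. This covers planning in one member, in the best member, and on average. A member is *undeflated* if each of its transitions is Gaussian with covariance $\succeq\sigma^2I$, and equals $N(0,\sigma^2I)$ where $\phi=0$.

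**Theorem 4.3.** There is a feature map with $H=2$, $d_\phi=1$ and two actions for which the following hold.

(a) Let $B\le\sigma$. For every $m$-member algorithm with undeflated members, some rewards and some $\|W^*\|_F\le B$ give
$$\mathbb E[R(K)]\ge\frac{B^2}{1000\,\sigma^2d_{\mathcal S}}\,K\,(mK)^{-2/d_{\mathcal S}}.$$

(b) Let $300\le B^2/\sigma^2\le2d_{\mathcal S}$. For every $m$-member algorithm, with arbitrary kernels, some rewards and some $\|W^*\|_F\le B$ give
$$\mathbb E[R(K)]\ge\tfrac18\min\big\{K,\ \lfloor e^{B^2/(144\sigma^2)}/(4m)\rfloor\big\}.$$

*Proof.* See §A.5. ∎

Take $B^2$ to be half the threshold in Theorem 4.2, so that $U_k$ is always empty. On this class, Algorithm 1 has regret $\tilde O(d_{\mathcal S}\sqrt K)$. Replacing $\sigma^2-v_k$ by $\sigma^2$ in (1), and changing nothing else, raises its worst-case regret to $\tilde\Omega(K^{1-2/d_{\mathcal S}}/d_{\mathcal S}^2)$. Part (b) shows that the dependence of $M$ on $B^2/\sigma^2$ has the right form, up to the constant in the exponent.

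## 5 A Generalization with General Function Approximation

Now let $P$ be an arbitrary kernel. In episode $k$, the learner uses the past to choose an uncertainty function $\iota_k(x)\in[0,1]$ and two laws $\mu,\mu'$. Set $U_k=\{\iota_k=1\}$. The learner draws $(\omega,\omega')\sim\mu\otimes\mu'$, forms a model $Q=Q^{\omega,\omega'}$ and executes $\mathrm{Plan}(Q)$. Outside $U_k$, the model must depend on $\omega$ only.

Let $I\ge1$ be a deterministic upper bound on $\sum_{k,h}\iota_k^2(x_h^k)$, and fix $c_0,M,C\ge1$. Let $P^\circ$ be either $P$, or $P$ with all pairs in $U_k$ redirected to $\dagger$.

**Condition 5.1 (Mixture).** There are laws $\mu_*\preceq_{c_0}\mu$ and $\mu'_*\preceq_M\mu'$ such that, under $\mu_*\otimes\mu_*'$, the kernels $Q_1,\dots,Q_H$ are independent and
$$\mathrm{TV}\big(\mathbb E\,Q_h(\cdot\mid x),\,P^\circ(\cdot\mid x)\big)\le1/(HK)\quad\text{for all }h,x.$$

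**Condition 5.2 (Concentration).** For all $\omega$, $h$ and $x\notin U_k$, we have $\mathrm{KL}\big(P(\cdot\mid x)\,\|\,Q_h(\cdot\mid x)\big)\le C\iota_k^2(x)$.

**Theorem 5.3 (Regret Bound).** Suppose that for each $k$, both conditions hold with probability at least $1-1/K$ over the past. With $\Gamma=CI$, for every $\varepsilon>0$,
$$\mathbb E\sum_{k=1}^K\Delta_k\mathbf 1\{\Delta_k\ge\varepsilon\}\le\frac{400c_0^2H^2\Gamma}{\varepsilon}+15c_0MH\Gamma.$$
In particular, $\mathbb E[R(K)]\le40c_0H\sqrt{\Gamma K}+15c_0MH\Gamma$.

*Proof.* See §A.2 to §A.4. ∎

**Intuition Behind the Conditions.** Condition 5.1 says that the truth is a mixture of the sampled models, with moderate weights. For a single transition, any reward-agnostic proof of partial optimism already implies this.

**Proposition 5.4.** Let $P$ be a distribution and $Q^\omega$, $\omega\sim\mu$, a random distribution. Let $p>0$. Suppose that $\mu\big(\int g\,dQ^\omega\ge\int g\,dP-\varepsilon\big)\ge p$ for every measurable $g$ with values in $[0,1]$. Then $\mathrm{TV}(\mathbb E_{\mu_*}Q^\omega,P)\le\varepsilon$ for some law $\mu_*\le\mu/p$.

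*Proof.* See §B.1. ∎

By the law of total covariance, $N(w,\sigma^2I)$ is not a nontrivial mixture of Gaussians with covariance $\succeq\sigma^2I$. This is why the members have to be sharper than the system they imitate.

### 5.1 Design of Randomized Models

Both examples are verified in §B.2.

**Example 5.5 (Noise with a Gaussian Component).** Let the KNR noise be $\epsilon+\epsilon'$, where $\epsilon\sim N(0,\sigma^2I)$ and $\epsilon'$ is independent with known law. Suppose each coordinate of the sum is centered and $\bar\sigma$-sub-Gaussian. Add $\epsilon'$ to every simulated transition, and replace $\sigma$ by $\bar\sigma$ in $\beta$. Then (3) and (4) hold with $\Gamma$ multiplied by $\bar\sigma^2/\sigma^2$.

**Example 5.6 (Analytic Families).** Let $p_\theta(s'\mid x)$, $\theta\in\mathbb R^D$, be transition densities with true parameter $\theta^*$. Suppose there are known real matrices $A(x)$ such that $\theta\mapsto p_\theta(s'\mid x)$ extends holomorphically to $\Omega_x=\{\theta\in\mathbb C^D:\|A(x)(\theta-\theta^*)\|<1\}$, and satisfies there
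$$|p_\theta-p_{\theta^*}|\le\tfrac12\|A(x)(\theta-\theta^*)\|\,p_{\theta^*}. \tag{5}$$
This holds for every exponential family $p_\theta\propto\exp(\theta^\top\psi(x,s'))$ with $|\zeta^\top\psi(x,s')|\le\|A(x)\zeta\|/8$ for all $\zeta$ and $s'$. Multinomial logistic transitions are a special case.

Let $\Lambda_k=\lambda I+\sum_{\tau<k,h}A(x_h^\tau)^\top A(x_h^\tau)$ for some $\lambda>0$, and define $\gamma$ as before. We assume a calibrated estimator: for some $\beta\ge1$ and each $k$, $\|\theta_k-\theta^*\|^2_{\Lambda_k}\le\beta$ with probability at least $1-1/K$. Put $L=2\log(2HK)$, $\nu^2=HL\beta$, and
$$\theta(z)=\theta_k+\nu\Lambda_k^{-1/2}z,\quad T_x=\nu A(x)\Lambda_k^{-1/2},\quad t_x=\sqrt L\,\|T_x\|_F,\quad \iota_k(x)=\min\{1,8t_x\}.$$
Draw independent $g_h\sim N(0,I_D)$, and send pairs in $U_k$ to $\dagger$. For $x\notin U_k$, use the density $p_{\theta_k}$ if $\|T_xg_h\|>4t_x$. Otherwise use
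$$\mathbb E_{Z'}\big[\,p_{\theta(g_h+\mathrm iZ')}(\cdot\mid x)\ \big|\ \|T_xZ'\|\le3t_x\big],\qquad Z'\sim N(0,I_D). \tag{6}$$
The imaginary noise acts as a negative variance. If (6) is not a well-defined density, which can happen only when calibration fails, use $p_{\theta_k}$.

The conditions hold with $c_0=5$, $M=C=1$ and $I=128HL^2\beta\gamma$. Hence $\mathbb E[R(K)]=\tilde O(H^{3/2}\sqrt{\beta\gamma K})$.

**A Comparison with Bonus-based Approaches.** A bonus or a reward perturbation asks the planner to pursue an objective other than its own. A deflated model is only a forecast. A learner can publish it to a stream of agents whose rewards it never sees, and their own best responses supply the exploration.

We claim no computational advantage, since evaluating $v_k$ costs as much as evaluating an elliptical bonus. The method also needs the noise level. We do not know whether the dependence on $d_{\mathcal S}$ and $H$ in (3) is optimal among reward-agnostic methods.

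## Appendix A. Proof of Main Result

Section A.1 verifies Conditions 5.1 and 5.2 for Algorithm 1. The general argument in §A.2 to §A.4 uses only those conditions. Throughout, $\delta=1/K$. Integrating over level sets shows that $\mu_*\preceq_c\mu$ implies
$$\int f\,d\mu_*\le c\int f\,d\mu+H\delta\qquad\text{whenever }0\le f\le H. \tag{7}$$

### A.1 Good Events and Parameters

**Lemma A.1.** Let $\iota_k^2=\min\{1,2v_k/\sigma^2\}$. We have $\mathbb P(\mathcal G_k)\ge1-\delta$. On $\mathcal G_k$, Algorithm 1 satisfies both conditions with $c_0=5$, $C=5(d_{\mathcal S}+L)$ and $M$ as in Theorem 4.2. One may take $I=16HLd_{\mathcal S}\gamma(\gamma+L)$.

*Proof.* **Good event.** We have
$$W^k-W^*=\Big(\sum_{\tau<k,\,h}\epsilon^\tau_h\phi(x^\tau_h)^\top-\lambda W^*\Big)\Lambda_k^{-1}.$$
Apply Lemma C.1 to each coordinate of the noise. With probability at least $1-d_{\mathcal S}e^{-L/2}\ge1-\delta$,
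$$\|(W^k-W^*)\Lambda_k^{1/2}\|_F\le\sigma\sqrt{d_{\mathcal S}(\gamma+L)}+\sqrt\lambda B\le\sqrt\beta.$$
Since $\beta\le\nu^2$, on this event
$$\|(W^*-W^k)\phi(x)\|\le\sqrt{v_k(x)}\quad\text{for all }x. \tag{8}$$

**Mixture outside $U_k$.** Let $\mu_*$ be the law of $G_h=Z_h+(W^*-W^k)\Lambda_k^{1/2}/\nu$, with independent standard Gaussian $Z_h$. Summed over $h$, the squared norm of this shift is at most $H\beta/\nu^2=1/L$. As $L\ge1$ and $e^{3/2}<5$, Lemma C.2 gives $\mu_*\preceq_5\mu$.

Fix $h$ and $x\notin U_k$, and write $v=v_k(x)$. Under $\mu_*$,
$$W^k\phi(x)+\xi_h(x)=W^*\phi(x)+\zeta,\qquad\zeta\sim N(0,vI).$$
Without clipping, the mean of the kernel (1) would therefore be exactly $N(W^*\phi(x),\sigma^2I)$. By (8), clipping requires $\|\zeta\|>(\sqrt{d_{\mathcal S}}+\sqrt L)\sqrt v$. By Lemma C.3 this has probability at most $e^{-L/2}\le1/(HK)$, which bounds the total variation error.

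**Mixture on $U_k$.** Let $\mu'_*$ be the law of $G'_h=Z'_h+W^*/\eta$. The mean of (2) is then exactly $P(\cdot\mid x)$. The squared norm of the shift is at most $HB^2/\eta^2=2B^2/\sigma^2$, so Lemma C.2 gives $\mu'_*\preceq_M\mu'$. The pairs $(G_h,G'_h)$ remain independent across $h$.

In the absorbing variant, take $\mu'_*=\mu'$, $M=1$, and let $P^\circ$ redirect $U_k$ to $\dagger$. If $B$ is below the stated threshold, then
$$v_k\le\nu^2/(H\lambda)=4Ld_{\mathcal S}(\gamma+L)B^2<\sigma^2/2.$$
So $U_k$ is empty, and again we can take $M=1$.

**Concentration.** For $x\notin U_k$, the means of $P$ and (1) differ by at most $(\rho+1)\sqrt v$, by clipping and (8). Also $\sigma^2-v\ge\sigma^2/2$, and $y:=v/(\sigma^2-v)\le\iota_k^2(x)\le1$. The Gaussian divergence is
$$\frac{\|\text{difference of means}\|^2}{2(\sigma^2-v)}+\frac{d_{\mathcal S}}2\big(y-\log(1+y)\big)\le\Big(\frac{(\rho+1)^2}2+\frac{d_{\mathcal S}}4\Big)\iota_k^2(x).$$
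Since $(\rho+1)^2\le3(d_{\mathcal S}+L+4)$, this is at most $5(d_{\mathcal S}+L)\iota_k^2(x)$.

**Total uncertainty.** Apply Lemma C.4 with $a=2\nu^2/\sigma^2=8HLd_{\mathcal S}(\gamma+L)$. ∎

### A.2 Optimality

For the next three lemmas, fix an episode, its rewards, and a past for which both conditions hold. Write $U=U_k$.

**Lemma A.2.** We have $\mathbb E_{\mu_*\otimes\mu'_*}V^*(Q)\ge V^*(P)-H\delta$.

*Proof.* Fix $\pi\in\Pi$. A trajectory uses each $Q_h$ once, and these kernels are independent. By Fubini's theorem, $\mathbb E V^\pi(Q)=V^\pi(\bar Q)$, where $\bar Q_h=\mathbb EQ_h$.

A step-by-step coupling makes the trajectories under $\bar Q$ and $P^\circ$ agree with probability at least $1-\delta$. Moreover $V^\pi(P^\circ)\ge V^\pi(P)$, because $\dagger$ earns the largest possible reward. Hence
$$\mathbb EV^*(Q)\ge\mathbb EV^\pi(Q)\ge V^\pi(P)-H\delta.$$
Take the supremum over $\pi$. ∎

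Together with Lemma A.1, this proves Lemma 4.1.

### A.3 Estimation Error

For a policy $\pi$, define
$$u(\pi)=\mathbb E^\pi_P\sum_{h=1}^H\iota_k^2(x_h),\qquad e(\pi)=2H\sqrt{Cu(\pi)}.$$
The expectation is under the true dynamics.

**Lemma A.3.** For all $\pi,\omega,\omega',\omega''$,
$$|V^\pi(Q^{\omega,\omega'})-V^\pi(P)|\le e(\pi), \tag{9}$$
$$|V^\pi(Q^{\omega,\omega'})-V^\pi(Q^{\omega,\omega''})|\le4HCu(\pi). \tag{10}$$

*Proof.* Write $u=u(\pi)$. Stop the sequence $x_1,\dots,x_H$ at its first element of $U$, including that element. Let $\mathsf P$ and $\mathsf Q$ be the laws of the stopped sequence in the true and sampled models. The law $\mathsf Q$ does not depend on $\omega'$.

By the chain rule and Condition 5.2, $\mathrm{KL}(\mathsf P\|\mathsf Q)\le Cu$. Let $E$ be the event that $U$ is visited. Since $\iota_k=1$ on $U$, we have $\mathsf P(E)\le\min\{1,u\}\le\sqrt u$.

By Pinsker's inequality, the stopped sequences can be coupled to differ with probability at most $\sqrt{Cu}$. If they agree and $E$ does not occur, the returns are equal. This proves (9).

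The two models in (10) agree until $U$ is visited, so their values differ by at most $H\mathsf Q(E)$. The divergence dominates the squared Hellinger distance, so
$$\big(\sqrt{\mathsf Q(E)}-\sqrt{\mathsf P(E)}\big)^2\le\mathrm{KL}(\mathsf P\|\mathsf Q).$$
Thus $\mathsf Q(E)\le2u+2Cu\le4Cu$. ∎

### A.4 Regret Analysis

Let $\hat\pi=\mathrm{Plan}(Q^{\omega,\omega'})$ and $\bar u=\mathbb E_{\mu\otimes\mu'}u(\hat\pi)$.

**Lemma A.4.** For every $(\omega,\omega')$,
$$V^*(P)-V^{\hat\pi}(P)\le\alpha+e(\hat\pi),\qquad\text{where }\ \alpha=8c_0H\sqrt{C\bar u}+4c_0MHC\bar u+3c_0H\delta.$$

*Proof.* Put $F(\omega,\omega')=V^*(Q^{\omega,\omega'})\in[0,H]$. Let $F_1(\omega)$ and $u_1(\omega)$ be the averages of $F$ and $u(\hat\pi)$ over $\omega'\sim\mu'$. Let $\bar F=\int F_1\,d\mu$.

*Step 1: the optimal value cannot be unusually high unless the chosen policy is uncertain.* Fix $(\omega,\omega')$, and hence $\hat\pi$. By (9), this policy has value at least $F(\omega,\omega')-2e(\hat\pi)$ in every sampled model. Therefore $F(\omega,\omega')\le\bar F+2e(\hat\pi)$. Averaging over $\omega'$ and using Jensen's inequality gives
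$$F_1(\omega)\le\bar F+4H\sqrt{Cu_1(\omega)}. \tag{11}$$
In the same way, (10) gives
$$F(\omega,\omega')\le F_1(\omega)+4HCu(\hat\pi). \tag{12}$$

*Step 2: change of measure.* For fixed $\omega$, apply (7) to $(F(\omega,\cdot)-F_1(\omega))_+$ and $\mu'_*\preceq_M\mu'$. With (11) and (12), this yields
$$Y(\omega):=\Big(\int F(\omega,\cdot)\,d\mu'_*-\bar F\Big)_+\le4H\sqrt{Cu_1(\omega)}+4MHCu_1(\omega)+H\delta.$$
Now apply Lemma A.2, and then (7) to $Y\in[0,H]$ and $\mu_*\preceq_{c_0}\mu$:
$$V^*(P)-\bar F\le\int Y\,d\mu_*+H\delta\le4c_0H\sqrt{C\bar u}+4c_0MHC\bar u+3c_0H\delta. \tag{13}$$

*Step 3: from the mean to every sample.* Under $\mu\otimes\mu'$, (9) gives $\bar F\le\mathbb E[V^{\hat\pi}(P)+e(\hat\pi)]$. Also $\mathbb E\,e(\hat\pi)\le2H\sqrt{C\bar u}$. With (13),
$$\mathbb E\big[V^*(P)-V^{\hat\pi}(P)+e(\hat\pi)\big]\le V^*(P)-\bar F+2\,\mathbb E\,e(\hat\pi)\le\alpha.$$
So some $\pi_0\in\Pi$ satisfies $V^{\pi_0}(P)-e(\pi_0)\ge V^*(P)-\alpha$. By (9), every sample then satisfies
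$$V^*(P)-\alpha\le V^{\pi_0}(Q)\le V^{\hat\pi}(Q)\le V^{\hat\pi}(P)+e(\hat\pi).\qquad∎$$

**Proof of Theorem 5.3.** Let $\bar u_k$ be the quantity $\bar u$ in episode $k$. It is the conditional expectation of $\sum_h\iota_k^2(x_h^k)$, so $\sum_k\mathbb E\bar u_k\le I$.

When the conditions hold, Lemma A.4 gives $\Delta_k\le a_k+b_k$, where
$$a_k=8c_0H\sqrt{C\bar u_k}+e(\pi^k),\qquad b_k=4c_0MHC\bar u_k+3c_0H\delta.$$
Either $\Delta_k\le2a_k$ or $\Delta_k\le2b_k$. Hence
$$\Delta_k\mathbf 1\{\Delta_k\ge\varepsilon\}\le4a_k^2/\varepsilon+2b_k.$$
By Minkowski's inequality, the conditional mean of $a_k^2$ is at most $100c_0^2H^2C\bar u_k$. Episodes in which the conditions fail contribute at most $KH\delta=H$ in expectation. Summing over $k$ gives
$$\mathbb E\sum_k\Delta_k\mathbf 1\{\Delta_k\ge\varepsilon\}\le400c_0^2H^2\Gamma/\varepsilon+8c_0MH\Gamma+6c_0H+H.$$
This proves the first claim. For the second, add $K\varepsilon$ and take $\varepsilon=20c_0H\sqrt{\Gamma/K}$. ∎

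**Proof of Theorem 4.2.** Insert Lemma A.1 into Theorem 5.3. For the last assertion, let $M=1$. If $\Gamma\le K$, then $H\Gamma\le H\sqrt{\Gamma K}$. Otherwise $R(K)\le HK\le H\sqrt{\Gamma K}$. ∎

### A.5 Lower Bounds

**Proof of Theorem 4.3.** Rescale so that $\sigma=1$, and put $n=d_{\mathcal S}$ and $b=B/\sqrt2$. Let $s_1=0$, let the actions be $\{0,1\}$, and set
$$\phi(s,a)=\mathbf 1\{s=0,\ a=1\}/\sqrt2,\qquad W^*=\sqrt2\,w.$$
Then $s_2\sim N(a_1w,I)$, and the second feature vanishes almost surely. The reward $r_2$ will depend only on the state.

Consider the *null run*, in which the sampler receives the data produced by always choosing $a_1=0$. Its members are independent of $w$. Couple it with the real run by sharing all noise and internal randomness.

In each part we define *favorable* members, so that the planner chooses $a_1=0$ whenever no member is favorable. By induction, the real run coincides with the null run and chooses $a_1=0$ until the null run produces a favorable member. We draw $w$ at random, and the resulting bound then holds for some fixed $w$.

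(a) Let $w$ be uniform in the ball of radius $b$, and let $r_2(s)=\exp(-\|s-w\|^2/(2n))$. The mean of $r_2$ under $N(y,I)$ is
$$f(y)=\kappa\exp\Big(-\frac{\|y-w\|^2}{2(n+1)}\Big),\qquad\kappa=(1+1/n)^{-n/2}\ge e^{-1/2}.$$
Set $t=b(2mK)^{-1/n}\le1$ and $\Delta=t^2/(16(n+1))$. Let $r_1(\cdot,0)=\kappa(1-\Delta)$ and $r_1(\cdot,1)=f(0)$. In the true system, action $1$ is better by $\kappa\Delta$. Every undeflated member evaluates action $0$ correctly.

Call a member favorable if its predicted mean $y$ for $s_2$ after action $1$ satisfies $\|y-w\|\le t$. Any undeflated member predicts $s_2=y+z+\epsilon$, with $z$ an independent centered Gaussian. By symmetry, $\|y+z-w\|\ge\|y-w\|$ with probability at least $1/2$. An unfavorable member therefore has
$$\mathbb Ef(y+z)\le\tfrac\kappa2\big(1+e^{-t^2/(2(n+1))}\big)\le\kappa(1-2\Delta),$$
where we used $e^{-q}\le1-q/2$ on $[0,1]$. Such a member strictly prefers action $0$.

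Each null member is favorable with probability at most $(t/b)^n=1/(2mK)$. With probability at least $1/2$, none of the $mK$ members is favorable. The expected regret is thus at least $K\kappa\Delta/2\ge B^2K(mK)^{-2/n}/(1000n)$.

(b) Here $150\le b^2\le n$. Let $w$ be uniform on the sphere of radius $b$. Let $r_1(\cdot,0)=1/2$, $r_1(\cdot,1)=0$ and
$$r_2(s)=\mathbf 1\Big\{s\ne0,\ \frac{\langle s,w\rangle}{\|s\|\,b}\ge\frac b{6\sqrt n}\Big\}.$$
By Lemma C.3, $\mathbb E_w\,r_2(s)\le e^{-b^2/72}\le1/8$ for each fixed $s$. The same bound holds for fixed $w$ and $s\sim N(0,I)$. So action $0$ has true value at most $5/8$.

With probability at least $1-e^{-b^2/8}-e^{-n/2}\ge7/8$, both $\langle\epsilon,w\rangle\ge-b^2/2$ and $\|\epsilon\|\le2\sqrt n$ hold, and then $r_2(w+\epsilon)=1$. So action $1$ is better by at least $1/4$.

Call a member favorable if it gives action $1$ a value of at least $1/2$. Every member gives action $0$ at least that much. By Markov's inequality, each null member is favorable with probability at most $2e^{-b^2/72}$. Let $K'=\min\{K,\lfloor e^{b^2/72}/(4m)\rfloor\}$. With probability at least $1/2$, no member in the first $K'$ episodes is favorable. The expected regret is thus at least $K'/8$. ∎

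## Appendix B. Proof of Results in §5

### B.1 Partial Optimism Implies a Mixture

**Proof of Proposition 5.4.** The set $\mathcal W=\{w\in L^\infty(\mu):0\le w\le1/p,\ \int w\,d\mu=1\}$ is convex and weak-* compact. Define
$$\Psi(w,g)=\int g\,dP-\int w(\omega)\Big(\int g\,dQ^\omega\Big)\mu(d\omega).$$
This function is affine in each argument. It is weak-* continuous in $w$, and continuous in $g$ for the supremum norm.

For a given $g$, let $E$ be the event in the hypothesis. Then $w=\mathbf 1_E/\mu(E)$ lies in $\mathcal W$ and has $\Psi(w,g)\le\varepsilon$. By Sion's minimax theorem, a single $w\in\mathcal W$ has $\sup_g\Psi(w,g)\le\varepsilon$. For $d\mu_*=w\,d\mu$, this supremum is the stated total variation distance. ∎

### B.2 Verification of Examples

**Example 5.5.** Lemma C.1 applies with $\bar\sigma\ge\sigma$, which gives the new $\beta$. Convolution with the law of $\epsilon'$ commutes with averaging, and increases neither total variation nor divergence. The rest of Lemma A.1 is unchanged, except that $I$ scales with $\beta$. ∎

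**Example 5.6.** *Exponential families.* Let $\zeta=\theta-\theta^*$ and $q=\|A(x)\zeta\|/8<1/8$. Treating real and imaginary parts separately gives $|\zeta^\top\psi|\le q$, so $|e^{\zeta^\top\psi}-1|\le1.07q$. The ratio
$$p_\theta/p_{\theta^*}=e^{\zeta^\top\psi}\big/\mathbb E_{\theta^*}e^{\zeta^\top\psi}$$
is therefore holomorphic. It differs from $1$ by at most $2.14q/(1-1.07q)\le4q$, which is (5).

*Validity and concentration.* Work on the calibration event. Let $b=\Lambda_k^{1/2}(\theta^*-\theta_k)/\nu$, so that $\theta^*=\theta(b)$ and $\|b\|^2\le1/(HL)$. Fix $x\notin U_k$, and drop it from the notation.

We have $\|Tb\|\le t$. Hence $\theta_k$, and every parameter $\theta$ used in (6), satisfies
$$\|A(\theta-\theta^*)\|\le4t+3t+t=\iota_k<1.$$
By (5), all these parameters satisfy
$$|p_\theta-p_{\theta^*}|\le\iota_k\,p_{\theta^*}/2. \tag{14}$$

The set $\Omega_x$ is convex and closed under conjugation. The identity theorem gives $p_{\bar\theta}=\overline{p_\theta}$ there, so (6) is real by the symmetry of $Z'$. By (5) and dominated convergence, $\theta\mapsto\int p_\theta$ is holomorphic. It equals $1$ for real $\theta$, and so on all of $\Omega_x$.

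Together with (14), this shows that the sampled function $\tilde p$ is a probability density with $\tilde p\ge p_{\theta^*}/2$. Moreover,
$$\mathrm{KL}(p_{\theta^*}\|\tilde p)\le\int(p_{\theta^*}-\tilde p)^2/\tilde p\le\iota_k^2/2.$$

*Mixture.* Let $\mu_*$ be the law of $g_h=b+Z_h$, with independent standard Gaussian $Z_h$. By Lemma C.2, $\mu_*\preceq_5\mu$. Put $z=Z_h+\mathrm iZ'$ and
$$O=\{\|Tz\|\le3t\}\subseteq O'=\{\|TZ'\|\le3t\}.$$
Since $\mathbb E\|Tz\|\le\sqrt2\|T\|_F$, Lemma C.3 gives $\mathbb P(O^c)\le e^{-L/2}$.

The mean sampled density is $\mathbb E[f\mid O']$, where $f=p_{\theta(b+z)}$ if $\|Tg_h\|\le4t$, and $f=p_{\theta_k}$ otherwise. The first case always applies on $O$.

Both $O$ and the law of $z$ are invariant under $z\mapsto e^{\mathrm i\vartheta}z$. On $O$, the map $c\mapsto p_{\theta(b+cz)}$ is holomorphic near the closed unit disc. Its average over the unit circle is therefore $p_{\theta^*}$, which gives $\mathbb E[(f-p_{\theta^*})\mathbf 1_O]=0$. By (14),
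$$\big|\mathbb E[f\mid O']-p_{\theta^*}\big|\le\tfrac12p_{\theta^*}\,\mathbb P(O^c\mid O')\le\tfrac12p_{\theta^*}e^{-L/2}.$$
This proves Condition 5.1, with $M=1$ and $P^\circ$ redirecting $U_k$ to $\dagger$.

Finally, Lemma C.4 with $a=64L\nu^2$ gives the stated $I$. The burn-in term is absorbed as in the proof of Theorem 4.2. ∎

## Appendix C. Auxiliary Lemmas

**Lemma C.1 (Self-normalized Concentration; Abbasi-Yadkori, 2012, Chapter 3).** Let $\phi_j$ be a predictable sequence in a separable Hilbert space. Let $\epsilon_j$ be adapted, real and conditionally $\sigma$-sub-Gaussian. Put $\Sigma_n=\lambda I+\sum_{j\le n}\phi_j\phi_j^\top$. With probability at least $1-e^{-L/2}$, for all $n$,
$$\Big\|\sum_{j\le n}\epsilon_j\phi_j\Big\|^2_{\Sigma_n^{-1}}\le\sigma^2\big(\log\det(\Sigma_n/\lambda)+L\big).$$

**Lemma C.2 (Gaussian Shift).** Let $\mu$ be the law of a finite or countable family of independent standard Gaussians, and let $\mu_*$ be its translate by $b\in\ell^2$. For every event $E$,
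$$\mu_*(E)\le e^{\|b\|^2/2+\|b\|\sqrt L}\,\mu(E)+e^{-L/2}.$$

*Proof.* By the Cameron–Martin formula, $\log(d\mu_*/d\mu)$ has law $N(\|b\|^2/2,\|b\|^2)$ under $\mu_*$. It exceeds $\|b\|^2/2+\|b\|\sqrt L$ with probability at most $e^{-L/2}$. ∎

**Lemma C.3 (Standard Concentration Bounds).** If $Z$ is a standard Gaussian vector and $f$ is $\ell$-Lipschitz, then $\mathbb P(f(Z)>\mathbb Ef(Z)+\ell t)\le e^{-t^2/2}$ for $t\ge0$. If $y$ is uniform on the unit sphere of $\mathbb R^n$, then $\mathbb P(y_1\ge t)\le e^{-nt^2/2}$ for $t\in[0,1)$ (Ball, 1997, Lemma 2.2).

**Lemma C.4 (Elliptical Potential).** Let $\Lambda_1=\lambda I$ and $\Lambda_{k+1}=\Lambda_k+\sum_{h=1}^HS^k_h$, with each $S_h^k$ positive semidefinite of finite rank. For $a\ge H$,
$$\sum_{k=1}^K\sum_{h=1}^H\min\{1,\ a\operatorname{tr}(\Lambda_k^{-1}S_h^k)\}\le2a\log\det(\Lambda_{K+1}/\lambda).$$

*Proof.* Let $X_k=\Lambda_k^{-1/2}\big(\sum_hS^k_h\big)\Lambda_k^{-1/2}$. The $k$-th inner sum is at most
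$$\min\{H,a\operatorname{tr}X_k\}\le a\min\{1,\operatorname{tr}X_k\}\le2a\log(1+\operatorname{tr}X_k)\le2a\log\det(I+X_k).$$
The last expression telescopes over $k$. ∎
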